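# The Non-Hermitian Page Curve of an Arbitrary Hamiltonian with Ginibre Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean biorthogonal entanglement entropy of Ginibre eigenstates does not grow with system size. We determine what becomes of this plateau for $H=H_0+\epsilon G$, where $H_0$ is arbitrary and $G$ is a Ginibre matrix. For bulk eigenvalues, subsystem dimensions $1\ll N_A\ll N_B$, and noise that is not too weak, we prove an asymptotic formula for the mean entropy and a bound on its fluctuations. For normal $H_0$, the plateau is half the mutual information of a microcanonical state, up to an explicit shift and an error controlled by Rényi mutual informations and the density of states. For every Hermitian $H_0$, the mean entropy at most eigenvalues is $O(\log(2+\|H_0\|/\epsilon))$, provided $\|H_0\|/\epsilon$ is at most a small power of $\min(N_A,N_B/N_A)$. The logarithm is attained. For nearest-neighbor chains of $k$ qubits with extensive energy variance and $k^{1/4}\ll\epsilon\le k^{1/2}$, the mid-spectrum mean entropy is $\log(\sqrt k/\epsilon)+O(1)$.

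---

***Introduction.***—Typical states of a bipartite quantum system are almost maximally entangled [1], and this volume law is a standard signature of quantum chaos. Non-Hermitian eigenstates can behave very differently. Let $|R\rangle$ and $|L\rangle$ be right and left eigenvectors with a common eigenvalue $z$, on a space $\mathcal H_A\otimes\mathcal H_B$ of dimension $N=N_AN_B$. The biorthogonal reduced density matrix and its entropy [2] are

$$
\rho_A=\frac{\mathrm{Tr}_B|R\rangle\langle L|}{\langle L|R\rangle},\qquad S=-\sum_{\lambda\in\mathrm{Spec}\,\rho_A}\lambda\log|\lambda| .\tag{1}
$$

For the Ginibre ensemble with $1\ll N_A\ll N_B$, Cipolloni and Kudler-Flam [3] found the flat Page curve

$$
\mathbb E_zS\approx\tfrac12\left[1-\gamma-\log(1-|z|^2)\right],\tag{2}
$$

where $\gamma$ is Euler's constant and $\mathbb E_z$ is the average conditioned on the eigenvalue. Their work raises two questions. Does the suppression survive when the Hamiltonian has structure, in particular when it knows about the bipartition? And what does the height of the plateau measure? The second question is pressing because $S$ is complex, and its proposed operational interpretations have been disputed [4].

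This Letter addresses both questions for

$$
H=H_0+\epsilon G,\tag{3}
$$

where $H_0$ is deterministic and $G$ has i.i.d. complex Gaussian entries of variance $1/N$. This is a non-Hermitian version of Deutsch's model of thermalization [5]. Under the bulk and size condition (5) below, we prove the following.

- For any $H_0$, the mean entropy is given by a deterministic formula that extends (2) (Theorem 1).
- For normal $H_0$, it is half a microcanonical mutual information, up to an explicit shift and error (Theorem 2).
- For any Hermitian $H_0$, it is at most logarithmic in $\|H_0\|/\epsilon$ at most eigenvalues (Theorem 3). The logarithm occurs in spin chains (Theorem 4).

The closest rigorous results concern eigenvector overlaps [6,7] and finitely many eigenvector components [8]. They use exact changes of variables, as in [9], and so does our first step. They do not determine $S$, which depends on all components of both eigenvectors and is what remains after $N_A$ terms of order one nearly cancel. We carry out this cancellation exactly, by one Gaussian integration by parts.

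***Structure of the Reduced Density Matrix.***—Write $n=N_A$, $m=N_B$ and $M=H_0-z$. We denote the adjoint by $X^*$, the normalized trace by $\langle X\rangle$, and the Hilbert–Schmidt norm by $\|X\|_2$. The point $z$ is in the *bulk* if some $\eta>0$ satisfies

$$
\epsilon^2\left\langle(M^*M+\eta^2)^{-1}\right\rangle=1.\tag{4}
$$

Our standing assumption is that $z$ is in the bulk and

$$
K:=1+\frac{\|M\|^2}{\eta^2}\le c\,\delta^{-c},\qquad \delta:=\frac1n+\frac nm .\tag{5}
$$

Throughout, $c$ and $C$ are small and large absolute constants. The symbols $\lesssim$, $\asymp$ and $O_K$ hide factors $CK^C$. All Gaussian vectors and matrices are circularly symmetric. The case $N_A\gg N_B$ follows by exchanging $A$ and $B$.

Define positive operators

$$
\sigma_R\propto(M^*M+\eta^2)^{-1},\qquad\sigma_L\propto(MM^*+\eta^2)^{-1},
$$

normalized by $\mathrm{Tr}\,\sigma_R^2=\mathrm{Tr}\,\sigma_L^2=1$, and set

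$$
a=\mathrm{Tr}\,M\sigma_R\sigma_L,\qquad\Lambda=\mathrm{Tr}\,\sigma_R\sigma_L+\frac{|a|^2}{\eta^2},\qquad\hat\tau=\frac1\Lambda\,\sigma_R\Big(1+\frac{aM^*}{\eta^2}\Big)\sigma_L.\tag{6}
$$

Then $\sigma_R,\sigma_L\asymp N^{-1/2}$ and $\Lambda\asymp1$. The operator $\hat\tau_A=\mathrm{Tr}_B\hat\tau$ has unit trace and norm $\lesssim1/n$.

Let $L$ be a centered Gaussian vector with covariance $\sigma_L$. Given $L$, let $R$ be centered Gaussian with covariance

$$
\sigma_R^L=\sigma_R+\frac{\sigma_RM^*|L\rangle\langle L|M\sigma_R}{\eta^2\langle L|\sigma_L|L\rangle}\asymp N^{-1/2}.\tag{7}
$$

Put $T=\langle L|R\rangle$ and $v=\sigma_R^LL$. Let $\partial_v$ be the holomorphic derivative in $\theta$ along $R+\theta v$.

**Proposition 1.** *There is a weight $\omega(R,L)$ with*

$$
0\le\omega\lesssim1,\qquad\mathbb E\,\omega=1,\qquad\mathbb E|\partial_v\omega|^2\lesssim1/N,
$$

*and the following property. The law of the eigenstate of $H$ at $z$ has density $1+O(e^{-\sqrt N})$ relative to the law of $|R\rangle\langle L|/T$ under the normalized weight $\omega|T|^2$.*

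The proofs of the propositions and lemmas are in the Supplemental Materials. Viewing vectors as $n\times m$ matrices, we have

$$
\rho_A=Y/T,\qquad Y=RL^*,\qquad E:=\partial_vY=vL^*.\tag{8}
$$

The second moments of $Y$ are described by the completely positive map

$$
\mathcal T(V)=\mathrm{Tr}_B\Big[\sigma_R\big(1\otimes\mathrm{Tr}_A[\sigma_L(V\otimes1)]\big)\Big]\tag{9}
$$

and its adjoint $\mathcal T^*$, in which $\sigma_R$ and $\sigma_L$ are exchanged. Both map $1$ to a matrix of norm $\lesssim1$.

**Lemma 1.** *There is an event $\Omega$, determined by $L$, with $\mathbb P(\Omega^c)\le Ce^{-n}$ and the following properties.*

*(a) On $\Omega$, $\ \mathbb E[|\mathrm{Tr}\,X^*Y|^2\mid L]\asymp\|X\|_2^2/n$ for all $X$.*

*(b) On $\Omega$, $\ \|E-\Lambda\hat\tau_A\|\lesssim\sqrt\delta/n$.*

*(c) For deterministic $V$, $\ \mathbb E\,1_\Omega\|\mathbb E[YVY^*\mid L]-\mathcal T(V)\|\lesssim\sqrt\delta\,\|V\|$. The same holds for $Y^*VY$ and $\mathcal T^*$.*

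*(d) $\mathbb E\|Y\|^8\lesssim1$, and $\mathbb P(\|Y\|>s_0)\le Ce^{-n}$ for some $s_0\lesssim1$.*

Thus, given $L$, the matrix $Y$ is Gaussian with correlated entries. The correlations carry the dependence on $H_0$ and on the bipartition.

***Entanglement Spectrum.***—Fix a regulator $t\in(0,1]$. For $s>0$, consider the matrix Dyson equation [10,11] for positive $n\times n$ matrices,

$$
\begin{aligned}
U_1&=t+\mathcal T(V_2),&V_1&=(U_1+s^2U_2^{-1})^{-1},\\
U_2&=t+\mathcal T^*(V_1),&V_2&=(U_2+s^2U_1^{-1})^{-1}.
\end{aligned}\tag{10}
$$

It has a unique solution. The matrix

$$
Q(s)=s^2(U_1U_2+s^2)^{-1}\tag{11}
$$

satisfies $\|Q(s)\|\le s/t$. Both facts are shown in the Supplemental Materials.

Enlarge $s_0$ so that $s_0^2\ge9+2\|\mathcal T(1)\|+2\|\mathcal T^*(1)\|$. Since $V_2\le U_1/s^2$ and $V_1\le U_2/s^2$, we have $\|U_i\|\le2t$ for $s\ge s_0$. Hence

$$
\|1-Q(s)\|\le Ct^2/s^2\qquad(s\ge s_0).\tag{12}
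$$

Let $y_j$ be the eigenvalues of $Y$, and let $\Pi_s$ be its oblique spectral projector onto $\{|y_j|<s\}$. Put $F=\sum_jy_j\log|y_j|$.

**Proposition 2.** *(a) Let $X$ be a function of $L$ with $\|X\|\lesssim1/n$ on $\Omega$. For every $s>0$,*

$$
\mathbb E\,1_\Omega\big|\mathrm{Tr}\,X(\Pi_s-Q(s))\big|\lesssim s\,(\sqrt t+t^{-C}\sqrt\delta).
$$

*(b) $\mathbb E|F|^2\lesssim\log n$.*

Taking $X=1/n$ shows that $\langle Q(s)\rangle$ approximates the fraction of the entanglement spectrum within radius $s/|T|$. For the entropy we need $X=E$.

***Page Curve.***—

**Theorem 1.** *Let $H_0$ be arbitrary and assume (5). For every $t\in(0,1]$,*

$$
\mathbb E_zS=\frac{1-\gamma+\log\Lambda}{2}+\int_0^\infty\Big[\mathrm{Tr}\,\hat\tau_AQ(s)-\min(s^2,1)\Big]\frac{ds}s+O_K\big(\sqrt t+t^{-C}\sqrt\delta\big).\tag{13}
$$

*Moreover,*

$$
|\mathbb E_zS|\le CK^C,\qquad\mathbb E_z|S|^2\le CK^C\log N_A.\tag{14}
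$$

If $t$ is a small power of $\delta$, the error in (13) tends to zero with $\delta$. For bounded $K$, the Page curve is bounded whatever $H_0$ is. In that case individual eigenstates have $|S|=O(\sqrt{\log N_A})$ in probability, far below the volume law.

For $H_0=0$ and $\epsilon=1$, we have $\Lambda=(1-|z|^2)^{-1}$ and $\mathcal T(V)=\langle V\rangle$. Then $Q(s)\to\min(s^2,1)$ as $t\to0$, and (13) reduces to (2).

*Proof.* By (8), $S=\log|T|-F/T$. Given $L$, the variable $T$ is Gaussian with variance $\mathrm{Tr}\,E$, and it is independent of $R-Tv/\mathrm{Tr}\,E$. On $\Omega$ we have $\mathrm{Tr}\,E=\Lambda+O_K(\sqrt\delta)$. There the Gaussian Poincaré inequality shows that $\omega$ differs from its average over $T$ by $O_K(N^{-1/2})$ in $L^2$. Therefore, up to errors $O_K(\sqrt\delta)$,

$$
\mathbb E\,\omega|T|^2=\Lambda,\qquad\mathbb E\,\omega|T|^2\log|T|=\tfrac12\Lambda(1-\gamma+\log\Lambda).\tag{15}
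$$

Propositions 1 and 2(b) now give

$$
\mathbb E_z|S|^2\lesssim\mathbb E\left[|T|^2\log^2|T|+|F|^2\right]\lesssim\log n.
$$

In particular, the factor $1+O(e^{-\sqrt N})$ in Proposition 1 is negligible.

It remains to compute $-\mathbb E[\omega\bar TF]$. Put

$$
F_0=\sum_jy_j\log\min(|y_j|,s_0).
$$

By Lemma 1(d), $F-1_\Omega F_0$ is $O_K(1/n)$ in $L^2$. Since $\mathbb E[R\bar T\mid L]=v$, Gaussian integration by parts gives

$$
\mathbb E[1_\Omega\,\omega\bar TF_0]=\mathbb E[1_\Omega\,\omega\,\partial_vF_0]+\mathbb E[1_\Omega F_0\,\partial_v\omega].\tag{16}
$$

The last term is $O_K(\sqrt{\log n/N})$.

Along the line $R+\theta v$, the eigenvalues are algebraic functions of $\theta$, so $F_0$ is locally of class $W^{1,1}$. Away from branch points, $\partial_vy_j=\mathrm{Tr}\,EP_j$ and $\partial_v\bar y_j=0$, where $P_j$ is the spectral projector of $y_j$. Hence

$$
-\partial_vF_0=\int_0^{s_0}\big[\mathrm{Tr}\,E\Pi_s-1_{s>1}\mathrm{Tr}\,E\big]\frac{ds}s-\frac12\mathrm{Tr}\,E\Pi_{s_0}.\tag{17}
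$$

Proposition 2(a) shows that this is integrable on $\Omega$, which justifies (16). Together with Lemma 1(b), it also allows us to replace $\mathrm{Tr}\,E\Pi_s$ by $\Lambda\,\mathrm{Tr}\,\hat\tau_AQ(s)$ in $L^1$.

By (12), the right side of (17) is then $\Lambda$ times the integral in (13), up to the stated error. Since $\omega\lesssim1$ and $\mathbb E\,\omega=1$, combining this with (15) proves (13). The first bound in (14) follows by taking $t=1$. ∎

***Mutual Information.***—Suppose that $H_0$ is normal, for example Hermitian. Then $\sigma_R=\sigma_L=\sqrt\tau$, where

$$
\tau=\frac{(|H_0-z|^2+\eta^2)^{-2}}{\mathrm{Tr}\,(|H_0-z|^2+\eta^2)^{-2}}.\tag{18}
$$

This is an ordinary density matrix: a microcanonical state of $H_0$ with a squared Lorentzian window. In this case $a=\mathrm{Tr}\,\tau M$ and $\Lambda=1+|a|^2/\eta^2$.

Let $I$ be the mutual information between $A$ and $B$ in $\tau$. Its Petz–Rényi versions [12] are

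$$
I_\alpha=\inf_{\xi_A,\xi_B}\frac1{\alpha-1}\log\mathrm{Tr}\,\tau^\alpha(\xi_A\otimes\xi_B)^{1-\alpha},
$$

where the infimum is over invertible states. They satisfy $0\le I_{1/2}\le I\le I_{3/2}$. Finally, define

$$
\chi^2=\frac{\eta^2+\mathrm{Tr}\,\tau M^*M}{\eta^2+|a|^2}\ge1.\tag{19}
$$

Equation (S8) identifies $\mu(z)=1/(\pi\epsilon^2\chi^2)$ as the asymptotic density of states of $H$.

**Theorem 2.** *If $H_0$ is normal and (5) holds, then*

$$
\Big|\mathbb E_zS-\tfrac12I-\tfrac12\log\Lambda\Big|\le\chi\Big[6+\tfrac12(I_{3/2}-I_{1/2})\Big].\tag{20}
$$

There is no power of $K$ in (20), so it remains useful at weak noise. Neither $\Lambda$ nor $\chi$ depends on the bipartition. The flatness of (2) corresponds to the vanishing mutual information of the maximally mixed state.

*Proof.* Here $\mathcal T=\mathcal S\mathcal S^*$, with $\mathcal S(X_B)=\mathrm{Tr}_B[\sqrt\tau(1\otimes X_B)]$. Uniqueness in (10) gives $U_1=U_2=U$, so

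$$
Q=\frac{s^2}{U^2+s^2},\qquad0\le Q\le1,\qquad U=t+s^{-2}\mathcal T(QU).\tag{21}
$$

Put $w_0(s)=\mathrm{Tr}\,\tau_AQ(s)$, $s_-=e^{-I_{3/2}/2}$ and $s_+=e^{-I_{1/2}/2}$. We show that $w_0$ passes from $0$ to $1$ between these two radii.

*Small radii.* Let $\mathcal M(X)=Q^{1/4}XQ^{1/4}$ and $\mathcal F=s^{-2}\mathcal M\mathcal T\mathcal M$, a symmetrization of the kind used in [13]. The map $\mathcal F$ preserves positivity. By (21), $\mathcal F(X_0)\le X_0$ for $X_0=Q^{1/2}U>0$, so the powers of $\mathcal F$ are bounded. Since $\mathcal F$ is self-adjoint for the Hilbert–Schmidt product, its norm is at most one. Equivalently, $\|\mathcal S^*\mathcal M\|\le s$.

For a product state $\xi=\xi_A\otimes\xi_B$, it follows that

$$
\mathrm{Tr}\,\sqrt\tau\,Q\sqrt\xi\,Q\le s\,\|Q^{3/4}\sqrt{\xi_A}\,Q^{3/4}\|_2\le s.
$$

By Cauchy–Schwarz,

$$
w_0=\mathrm{Tr}\big[\tau^{1/4}Q\xi^{1/4}\cdot\xi^{-1/4}\tau^{3/4}\big]\le\big(s\,\mathrm{Tr}\,\tau^{3/2}\xi^{-1/2}\big)^{1/2}.
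$$

Optimizing over $\xi$ gives $w_0(s)\le(s/s_-)^{1/2}$.

*Large radii.* By Perron–Frobenius, the norm of $\mathcal S$ is attained on positive matrices. Thus

$$
\|\mathcal S\|=\sup_{\xi_A,\xi_B}\mathrm{Tr}\sqrt\tau\sqrt{\xi_A\otimes\xi_B}=s_+\gtrsim1.
$$

This is Burri's identity between $I_{1/2}$ and the min-reflected entropy [12]. For $s\ge2s_+$, (21) gives $\|U\|_2\le t\sqrt n+\|U\|_2/4$. Therefore

$$
1-w_0(s)\le\|\tau_A\|\,\|U\|_2^2/s^2\lesssim t^2/s^2.
$$

*Conclusion.* We have $\hat\tau=\tau\phi$ with $\phi=(\eta^2+aM^*)/(\eta^2+|a|^2)$, and $\mathrm{Tr}\,\tau|\phi|^2\le\chi^2$. By Cauchy–Schwarz, $w=\mathrm{Tr}\,\hat\tau_AQ$ satisfies

$$
|w|\le\chi\sqrt{w_0},\qquad|1-w|\le\chi\sqrt{1-w_0}.
$$

The integral in (13) equals

$$
\frac{I-1}2+\int_0^\infty\big[w(s)-1_{s>e^{-I/2}}\big]\frac{ds}s .
$$

Splitting at $s_-$ and $2s_+$ bounds the last integral by $\chi[4+\log(2s_+/s_-)+O_K(t)]$. Take $t$ to be a small power of $\delta$. Since $4+\log2+\gamma/2<5$, (20) follows. ∎

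***Universality.***—Now let $H_0$ be Hermitian and write $z=x+iy$. The bulk is $\{|y|<\Gamma(x)\}$, where

$$
\epsilon^2\big\langle((H_0-x)^2+\Gamma^2)^{-1}\big\rangle=1,\qquad\eta^2=\Gamma^2-y^2.\tag{22}
$$

We set $\Gamma(x)=0$ if there is no positive solution. The next result assumes nothing about the spectrum or eigenvectors of $H_0$ beyond a norm bound.

**Theorem 3.** *For each $\beta\in(0,1)$ there are $C_\beta,\delta_\beta>0$ with the following property. Let $H_0$ be Hermitian, and suppose that $\delta\le\delta_\beta$ and $\kappa:=2+\|H_0\|/\epsilon\le\delta^{-c}$. Then*

$$
|\mathbb E_zS|\le C_\beta\log\kappa\tag{23}
$$

*on a deterministic set of $z$ that contains, on average, at least $(1-\beta)N$ eigenvalues of $H$.*

For example, take $k$ qubits, a subsystem containing a fixed fraction $0<f<1/2$ of them, and $\|H_0\|$ polynomial in $k$. The mean entropy on this set is $O(\log k)$ for inverse polynomial noise and $o(k)$ for $\epsilon=e^{-o(k)}$. This holds even if every eigenstate of $H_0$ obeys a volume law.

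*Proof.* The function $\mu=1/(\pi\epsilon^2\chi^2)$ is a probability density on the bulk; it is the Brown measure computed in [14]. By [15], the map

$$
\zeta\mapsto\zeta+\epsilon^2\langle(\zeta-H_0)^{-1}\rangle
$$

sends $\{y>\Gamma(x)\}$ conformally onto the upper half-plane. The upper half of the bulk therefore has half-plane capacity $\epsilon^2$. The area of a hull is at most a constant times its capacity [16], so the bulk has area at most $C\epsilon^2$. Consequently,

$$
\mu\{\chi^2>\lambda\}\le C/\lambda.
$$

The bulk lies in $|x|\le\|H_0\|+\epsilon$. On each vertical line, the set where $\eta<\eta_0$ has length at most $2\eta_0$. Since $\mu\le1/(\pi\epsilon^2)$, this gives $\mu\{\eta<\eta_0\}\le C\kappa\eta_0/\epsilon$.

Outside a set of $\mu$-measure $\beta/2$, we thus have $\chi\le C_\beta$ and $K\le C_\beta\kappa^4$. On this good set (5) holds, after decreasing $c$ in the hypothesis. By (S8), the good set contains at least $(1-\beta)N$ eigenvalues on average.

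Finally, $1\le\Lambda\le K$. Choosing $\xi=1/N$ gives $I_{3/2}\le\log(N\|\tau\|)\le2\log K$. Now apply Theorem 2. ∎

The logarithm is attained when neither subsystem alone determines the total energy. To state this precisely, put

$$
\ell=\frac{\Gamma^2}{(H_0-x)^2+\Gamma^2},\qquad p=\langle\ell\rangle=\frac{\Gamma^2}{\epsilon^2}.
$$

**Theorem 4.** *(a) Let $H_0$ be Hermitian. Assume (5) and*

$$
\langle\ell^2\rangle\ge p/C_0,\qquad\mathrm{Tr}_B\,\ell\le C_0pN_B,\qquad\mathrm{Tr}_A\,\ell\le C_0pN_A.\tag{24}
$$

*Then $\mathbb E_zS=\log(\epsilon/\eta)+O(1)$, with a constant depending only on $C_0$.*

*(b) Let $H_0=\sum_{j=1}^{k-1}J_j$, where $J_j$ is traceless and Hermitian, acts on qubits $j,j+1$, and has norm at most one. Let $A$ be the first $\lfloor fk\rfloor$ qubits, with $0<f<1/2$. Suppose the parts $H_A,H_B$ supported within the subsystems satisfy $\langle H_A^2\rangle,\langle H_B^2\rangle\ge c_0k$. Then, for large $k$,*

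$$
\mathbb E_zS=\log(\sqrt k/\epsilon)+O(1)\tag{25}
$$

*whenever $C_1k^{1/4}\le\epsilon\le k^{1/2}$, $|x|\le\sqrt k$ and $|y|\le\Gamma(x)/2$. The constants depend only on $f$ and $c_0$.*

*Proof.* (a) Since $\tau=\ell^2/\mathrm{Tr}\,\ell^2\le C_0/(pN)$, we have $I_{3/2}\le\log(C_0/p)$. The spectral radius of $\mathcal T$ is at most $\|\mathcal T(1)\|$, so

$$
e^{-I_{1/2}}\le\|\mathrm{Tr}_A\sqrt\tau\|\,\|\mathrm{Tr}_B\sqrt\tau\|\le C_0^3p.
$$

All three mutual informations are therefore $\log(1/p)+O(1)$. Since $\mathrm{Im}\,a=-y$,

$$
\Gamma^2\le\eta^2+|a|^2\le\eta^2+\mathrm{Tr}\,\tau M^*M=\Gamma^2\frac{\langle\ell\rangle}{\langle\ell^2\rangle}\le C_0\Gamma^2.
$$

Hence $\chi^2\le C_0$ and $\log\Lambda=\log(\Gamma^2/\eta^2)+O(1)$. Theorem 2 gives the claim.

(b) Let $H'$ be any of $H_0,H_A,H_B$. By the high-temperature cluster expansion [17], $\log\langle e^{\theta H'}\rangle$ is analytic and $O(k)$ in a fixed disc about $0$. Thus, for small real $u$,

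$$
\langle e^{iuH'}\rangle=\exp\left[-\tfrac12u^2\langle H'^2\rangle+O(k|u|^3)\right].
$$

Esseen's inequality shows that the spectral distribution function of $H'$ is within $O(k^{-1/2})$ of a Gaussian one with variance of order $k$.

Every interval of length $\lambda\ge1$ therefore has spectral weight $O(\lambda/\sqrt k)$. For an interval centered at $x$, a matching lower bound holds when $\lambda$ lies between a large constant and $\sqrt k$. It follows from (22) that $\Gamma$ is of order $\epsilon^2/\sqrt k$, with $\Gamma\ge1$. Both $\langle\ell\rangle$ and $\langle\ell^2\rangle$ are of order $\Gamma/\sqrt k$.

Define $\ell'$ like $\ell$, with $H_A+H_B$ in place of $H_0$. The omitted bond has norm at most $\Gamma$, so the resolvent identity gives $\ell\le4\ell'$. The interval bounds for $H_A$ and $H_B$ then give the partial trace bounds in (24). Finally, $K=O(k^2)$ and $\delta$ is exponentially small, so (a) applies. ∎

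The plateau cannot be read off from the eigenvalues or the overlaps of $H$. To see this, let $N_A$ divide $N_B$, let $e_0,\dots,e_{N_A-1}$ be equally spaced in $[-1,1]$, and compare

$$
H_0|i,j\rangle=e_i|i,j\rangle,\qquad H_0'|i,j\rangle=e_{(i+j)\bmod N_A}|i,j\rangle .
$$

These operators are unitarily equivalent, so their noisy versions have identical eigenvalue and overlap statistics. At $z=0$, with $\delta$ small and $\delta^c\le\epsilon\le1$, the width $\Gamma$ is of order $\epsilon^2$, and $\chi$ and $\Lambda$ are bounded.

For $H_0$, the state $\tau$ is a product, and Theorem 2 gives $\mathbb E_0S=O(1)$. For $H_0'$, condition (24) holds, and $\mathbb E_0S=\log(1/\epsilon)+O(1)$. The second example also shows that (23) is sharp in order at weak noise.

***Discussion.***—The suppression of mean entanglement found in [3] persists, under (5), for every Hamiltonian subject to Ginibre noise. For normal Hamiltonians, Theorem 2 ties the height of the plateau to the correlations of an ordinary mixed state. In a spin chain, conservation of energy supplies these correlations and lifts the plateau by a logarithm.

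Three restrictions remain. The noise in (3) is nonlocal, so few-body models such as the non-Hermitian SYK model are not covered without it. Subsystems of comparable dimension are excluded. Finally, the fluctuation bound in (14) is polynomial in $K$, so Theorems 3 and 4 concern the mean and do not assert concentration. We expect that the factor $\log N_A$ in (14) can be removed, but we have not proved this.

---

# Supplemental Materials

## Exact estimates for shifted Gaussian matrices

Let $D$ be any $d\times d$ matrix, and let $Z$ have i.i.d. standard complex Gaussian entries. For $u>0$, put $h_u=(D^*D+u)^{-1}$ and $\tilde h_u=(DD^*+u)^{-1}$. The duality formulas for characteristic polynomials [9,18] state that

$$
\mathbb E|\det(D+Z)|^2=\int_0^\infty\Theta(u)\,du,\qquad
\mathbb E|\det(D+Z)|^4=\frac12\iint_{\mathbb R_+^2}(u_1-u_2)^2\Theta(u_1)\Theta(u_2)\,du_1du_2,\tag{S1}
$$

where $\Theta(u)=e^{-u}\det(D^*D+u)$. They follow by writing the determinants as Berezin integrals and decoupling the quartic term with a $1\times1$ or $2\times2$ Gaussian matrix.

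For unit vectors $r,l$, let $D_{lr}:r^\perp\to l^\perp$ be the compression of $D$. Jacobi's complementary minor identity, applied to the Hermitization of $D$, gives

$$
\det(D_{lr}^*D_{lr}+u)=\alpha_u(r,l)\det(D^*D+u),\qquad
\alpha_u=u(r^*h_ur)(l^*\tilde h_ul)+|l^*\tilde h_uDr|^2.\tag{S2}
$$

Since $D^*\tilde h_uD=1-uh_u$, Cauchy–Schwarz yields

$$
u\,r^*h_ur\le\frac{\alpha_u(r,l)}{l^*\tilde h_ul}\le1.\tag{S3}
$$

Let $g$ be a standard Gaussian vector and put $u_g=\inf\{u>0:g^*\tilde h_ug\le1\}$. On $\{u_g>0\}$, the vector $l=\tilde h_{u_g}^{1/2}g$ has unit norm, and $-\partial_u(g^*\tilde h_ug)=l^*\tilde h_ul$ at $u=u_g$. On this event, $(l,u_g)$ therefore has the subprobability law

$$
d\nu=\frac{\det(DD^*+u)}{(d-1)!}\,e^{-\|D^*l\|^2-u}\,(l^*\tilde h_ul)\,dl\,du,\tag{S4}
$$

where $dl$ is the uniform probability measure on the sphere.

**Lemma 2.** *Let $X=D+Z$.*

*(a) For any fixed matrix $E$, the zeros of $\theta\mapsto\det(X+\theta E)$ have mean density at most $\|E\|^2/\pi$.*

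*(b) $\|\mathbb EX^{-1}\|_2\le4$.*

*(c) $\mathbb E\,u[\mathrm{Tr}(X^*X+u)^{-1}]^2\le d$ for every $u>0$.*

Part (a) is a Wegner estimate; see [19] for bulk estimates with general entries. We include a proof because we need uniformity in $D$.

*Proof.* (a) By shifting $D$, it suffices to consider $\theta=0$. Apply the Kac–Rice formula to $l^*(X+\theta E)=0$, with unknowns $(\theta,[l])$. The Jacobian is $\|E^*l\|^2|\det X_{le}|^2$, where $e=E^*l/\|E^*l\|$. It is independent of the row $l^*X$, whose density at zero is $\pi^{-d}e^{-\|D^*l\|^2}$.

Projective space has volume $\pi^{d-1}/(d-1)!$. By (S1) and (S2), the density of zeros equals

$$
\frac1\pi\int\|E^*l\|^2\,\frac{\alpha_u(e,l)}{l^*\tilde h_ul}\,d\nu .\tag{S5}
$$

Now use (S3).

(b) By unitary invariance, take $D=\mathrm{diag}(d_i)$ with $d_i\ge0$. Phase invariance makes $\mathbb EX^{-1}$ diagonal. Let $l$ be a unit vector orthogonal to all columns of $X$ except the $i$th. Then $(X^{-1})_{ii}=\bar l_i/(l^*Xe_i)$, where $e_i$ is the coordinate vector. Averaging over the $i$th column gives

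$$
\mathbb E(X^{-1})_{ii}=d_i^{-1}\big(1-\mathbb E\,e^{-d_i^2|l_i|^2}\big),
$$

interpreted as zero if $d_i=0$.

The Kac–Rice formula for the $d-1$ equations defining $l$, followed by (S3), gives

$$
\mathbb E\,e^{-d_i^2|l_i|^2}=\int\frac{\alpha_u(e_i,l)}{l^*\tilde h_ul}\,d\nu\ge\int\frac u{d_i^2+u}\,d\nu.
$$

For $d_i>0$, we obtain $0\le\mathbb E(X^{-1})_{ii}\le\mathbb E[d_i/(d_i^2+u_g)]$. Minkowski's inequality then gives

$$
\|\mathbb EX^{-1}\|_2\le\mathbb E(\mathrm{Tr}\,h_{u_g})^{1/2}.
$$

If $\mathrm{Tr}\,h_{u_g}>\lambda$, then $g^*h_ug\le1$ at the deterministic $u$ for which $\mathrm{Tr}\,h_u=\lambda$. This event has probability at most $e/\det(1+h_u)\le e/\lambda$. Integrating the tail gives the bound $2\sqrt e<4$.

(c) As a function of the $j$th column $x$ of $X$, the quantity $\log\det(X^*X+u)$ is a constant plus $\varphi(x)=\log(1+x^*Wx)$, with $W>0$. Direct differentiation gives

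$$
\sum_i\partial_{x_i}\bar\partial_{x_i}\varphi=u\,[(X^*X+u)^{-1}]_{jj}\,\mathrm{Tr}(X^*X+u)^{-1}.
$$

Its mean over this column is $\frac12\partial_\lambda\mathbb E\varphi(De_j+\lambda g)$ at $\lambda=1$. The expectation is radial and subharmonic in complex $\lambda$, so it is convex in $\log|\lambda|$. Its slope at infinity is $2$. The mean is therefore at most one. Sum over $j$. ∎

## The law of an eigenstate

*Proof of Proposition 1.* Take $D=\sqrt NM/\epsilon$ and $u_0=N\eta^2/\epsilon^2$. Then

$$
\mathrm{Tr}\,h_{u_0}=1,\qquad N/K\le u_0\le N,\qquad\|D\|^2\le Ku_0.
$$

Parametrize a matrix with a marked eigenvalue as $w+X'$. Here $X':r^\perp\to l^\perp$, and $r,l$ are the unit right and left eigenvectors. Decompose a variation into blocks according to $r\oplus r^\perp$ and $l\oplus l^\perp$. The differential is triangular, with diagonal parts

$$
(l^*r)\,dw,\qquad-X'dr,\qquad-dl^*X',\qquad dX'.
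$$

Its real Jacobian is $|l^*r|^2|\det X'|^4$. The conditional density of $(r,l)$ at eigenvalue $z$ is therefore proportional to

$$
|l^*r|^2\,e^{-\|Dr\|^2-\|D^*l\|^2+|l^*Dr|^2}\;\mathbb E|\det(D_{lr}+Z)|^4.\tag{S6}
$$

This is the version of the conditional law that defines $\mathbb E_z$.

Apply (S1) to $D_{lr}$. By (S2), the corresponding function is $\Theta(u)=\alpha_u(r,l)e^{\Phi(u)}$, where

$$
\Phi(u)=\log\det(D^*D+u)-u,\qquad\Phi'(u_0)=0.
$$

On $[u_0/2,2u_0]$, we have $-\Phi''\asymp1/N$, $N\alpha_u\asymp1$ and $N|\nabla_r\alpha_u|\lesssim1$. At both endpoints, $\Theta(u)/\Theta(u_0)\le e^{-N/(CK^C)}$.

The function $\Theta$ is log-concave. Restricting both integrations in (S1) to this interval thus causes a relative error $O(e^{-\sqrt N})$, uniformly in $r,l$. The restricted integral is a constant times an average of $N^2\alpha_{u_1}\alpha_{u_2}$ against a fixed probability measure. Call this average $\mathcal A(r,l)$. It satisfies $\mathcal A\asymp1$ and $|\nabla_r\mathcal A|\lesssim1$.

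Define

$$
\Sigma_l=(D^*(1-ll^*)D+u_0)^{-1},\qquad q_R=r^*\Sigma_l^{-1}r,\qquad q_L=l^*\tilde h_{u_0}^{-1}l.
$$

The exponential in (S6) is proportional to $e^{-q_R-q_L}$. By Sherman–Morrison, $\Sigma_l/\|h_{u_0}\|_2$ is the covariance (7) when $l=L/\|L\|$. Also, $\det\Sigma_l/\det h_{u_0}=(u_0l^*\tilde h_{u_0}l)^{-1}\in[1,K]$.

The directions of our Gaussian vectors $R,L$ have density proportional to $(q_Rq_L)^{-N}/\det\Sigma_l$. The radial variables $q_R\|R\|^2$ and $q_L\|L\|^2$ are independent of those directions. Consequently, weighting by $\omega|T|^2$ produces the restricted density (S6) if

$$
\omega\propto\frac{b(q_R)\,b(q_L)\,\mathcal A(r,l)}{u_0\,l^*\tilde h_{u_0}l},\qquad b(q)=(q/N)^{N+1}e^{N-q}.\tag{S7}
$$

Here $b\le C$ and $|b'|\le CN^{-1/2}$.

We next bound the normalization. Let $\Sigma$ be $\Sigma_l$ or $\tilde h_{u_0}$. The variable $g^*\Sigma g$ has a log-concave density $p_\Sigma$. Its mean is $1+O(K/N)$, and its standard deviation lies between $N^{-1/2}$ and $O_K(N^{-1/2})$. A standardized log-concave density is bounded below on a fixed neighborhood of its mean [20]. Hence $p_\Sigma(1)\gtrsim\sqrt N$.

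In polar coordinates, $p_\Sigma(1)=\mathbb E[q^Ne^{-q}]/(N-1)!$, where $q$ is the corresponding one of $q_R,q_L$. Since $q\ge N/K$, Stirling's formula gives $\mathbb E[b(q_R)\mid L]\gtrsim1$ and $\mathbb E\,b(q_L)\gtrsim1$. After normalization, therefore, $\omega\lesssim1$.

For the derivative, all of the following bounds hold in $L^p$ for each fixed $p$. First, $\|v\|/\|R\|\lesssim N^{-1/2}$, so $|\partial_v\mathcal A|\lesssim N^{-1/2}$. Second,

$$
\partial_vq_R=\frac{\langle R|(\Sigma_l^{-1}-q_R)|v\rangle}{\|R\|^2}.
$$

Given $L$, the variables $\langle R|v\rangle$ and $N^{-1}\langle R|\Sigma_l^{-1}|v\rangle$ are centered Gaussians, and both are $O_K(N^{-1/2})$. Since $q_R\lesssim N$ and $\|R\|^{-2}\lesssim N^{-1/2}$, we get $|\partial_vq_R|\lesssim1$. The bound on $b'$ completes the proof. ∎

*Density of states.* For normal $H_0$, apply (S5) with $E=1$. Its integrand is

$$
u\,g^*h_u^2g+\frac{|g^*Dh_u^2g|^2}{g^*h_u^2g}\in[0,1],\qquad u=u_g.
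$$

We have $g^*h_{u_0}g=1+O_K(N^{-1/2})$ in probability, and the derivative in $u$ is of order $1/N$. Thus $u_g/u_0=1+O_K(N^{-1/2})$. By Chebyshev's inequality, the remaining quadratic forms may be replaced by their traces at $u_0$, which gives $\chi^{-2}$. The mean eigenvalue density $\varrho$ of $H$ therefore satisfies

$$
\frac{\varrho(z)}N=\frac{\chi^{-2}+o(1)}{\pi\epsilon^2},\tag{S8}
$$

uniformly under (5) as $\delta\to0$.

*Proof of Lemma 1.* Let $\Xi$ be a deterministic operator on $\mathcal H_A\otimes\mathcal H_B$. Each matrix element of $\mathrm{Tr}_B[\Xi|L\rangle\langle L|]$ between unit vectors is a Gaussian quadratic form of rank at most $m$ and norm $\lesssim\|\Xi\|N^{-1/2}$. The Hanson–Wright inequality and a net of size $e^{Cn}$ give

$$
\big\|\mathrm{Tr}_B[\Xi(|L\rangle\langle L|-\sigma_L)]\big\|\lesssim\|\Xi\|.\tag{S9}
$$

This holds with probability $1-Ce^{-n}$ and in every fixed $L^p$. Let $\Omega$ be the event that it holds for $\Xi=1,\sigma_L,\sigma_R,M\sigma_R,\sigma_RM^*$.

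On $\Omega$, we have $LL^*\asymp\sqrt{m/n}$. The conditional variance of $\mathrm{Tr}\,X^*Y$ is $\asymp N^{-1/2}\|XL\|_2^2$, which proves (a).

By (7),

$$
v=\sigma_R(1+\eta^{-2}a_LM^*)L,\qquad a_L=\frac{\langle L|M\sigma_R|L\rangle}{\langle L|\sigma_L|L\rangle}.
$$

Taking traces in (S9) gives $|a_L-a|\lesssim\eta\sqrt\delta$. Applying (S9) to the two terms of $v$ proves (b).

For (c), the rank-one term in (7) adds to $Y$ an independent standard Gaussian multiple of a matrix with norm $\lesssim N^{-1/4}\|LL^*\|^{1/2}\lesssim n^{-1/2}$. Its contribution to either second moment is $O_K(\|V\|/n)$, so we may omit it.

Then $\mathbb E[Y^*VY\mid L]$ is covered by (S9), with $\Xi=1\otimes\mathrm{Tr}_A[\sigma_R(V\otimes1)]$ and $\|\Xi\|\lesssim\sqrt{n/m}\,\|V\|$. The matrix elements of $\mathbb E[YVY^*\mid L]$ are Gaussian quadratic forms of rank at most $N$ and norm $\lesssim\|V\|/N$. The same net argument bounds their deviations uniformly by $O_K(\|V\|\sqrt{n/N})$. This proves (c).

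Finally, given $L$, every matrix element of $Y$ between unit vectors has variance $\lesssim N^{-1/2}\|LL^*\|$. A net argument and (S9) prove (d). ∎

## Spectral projectors and fluctuations

Throughout this section we condition on $L\in\Omega$. By Lemma 1(a), $Y$ is in law a sum $Y'+\sqrt{\lambda_0}Z$ of independent Gaussian matrices, with $\lambda_0\asymp1/n$. Lemma 2 applies after conditioning on $Y'$ and rescaling.

*Proof of Proposition 2(a).* Fix $\zeta$ with $|\zeta|=s$.

*Step 1: removing the regulator.* Put $W_\theta=Y-\zeta+\theta nX$ and

$$
\psi(\theta)=\frac1n\left[\log\det(W_\theta W_\theta^*+t^2)-\log|\det W_\theta|^2\right]\ge0.
$$

Lemma 2(c) gives $\mathbb E\,\partial_t\psi\lesssim1$. Hence $\mathbb E\psi(\theta)\lesssim t$, uniformly in $\theta$.

By Lemma 2(a), the positive measure $n^{-1}\Delta_\theta\log|\det W_\theta|^2$ has mean density $\lesssim1$. The same holds for the regularized determinant, by the identity [21]

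$$
\log\det(WW^*+t^2)=\mathbb E\log|\det(W+tZ_1Z_2^{-1})|^2 .
$$

Here $Z_1,Z_2$ are independent copies of $Z$. The identity holds because $WZ_2+tZ_1$ has the law of $(WW^*+t^2)^{1/2}Z$. Thus $|\Delta\psi|$ has mean density $\lesssim1$.

Almost surely, $\psi$ is smooth near $0$. Green's formula, with a cutoff at radius $r$, gives

$$
|\partial_\theta\psi(0)|\le\frac C{r^3}\int_{|\theta|<r}\psi\,d^2\theta+C\int_{|\theta|<r}\frac{d|\Delta\psi|}{|\theta|}.
$$

Take expectations and choose $r=\sqrt t$. We obtain

$$
\mathbb E\Big|\mathrm{Tr}\,X\big[W_0^{-1}-W_0^*(W_0W_0^*+t^2)^{-1}\big]\Big|\lesssim\sqrt t.\tag{S10}
$$

*Step 2: stability of the Dyson equation.* On pairs with $U_1,U_2\ge t$, use the Thompson metric. The distance between $U$ and $U'$ is the least $\lambda$ for which $e^{-\lambda}U_i\le U_i'\le e^\lambda U_i$ for both $i$. Inversion, addition and positive linear maps preserve such inequalities. Moreover, if $P'\le e^\lambda P$ and $0\le P'\le p_0$, then

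$$
t+P\ge\frac{t+e^{-\lambda}p_0}{t+p_0}(t+P')\ge e^{-\lambda p_0/(t+p_0)}(t+P').
$$

In (10), $V_i\le1/t$, so we may take $p_0\lesssim1/t$. The map on $(U_1,U_2)$ defined by (10) is therefore a contraction with ratio at most $1-t^2/(CK^C)$.

This proves existence and uniqueness. It also shows that an approximate solution with $t\le U_i\lesssim1/t$ and operator-norm defect $e$ is within $O_K(e/t^4)$ of the solution.

Define

$$
\mathbf M(U)=-\begin{pmatrix}iU_1&\zeta\\\bar\zeta&iU_2\end{pmatrix}^{-1}.
$$

This matrix has norm at most $1/t$ and is $t^{-2}$-Lipschitz in $U$. Its diagonal blocks are $iV_1,iV_2$, and its lower left block is $-Q/\zeta$. In particular, $\|Q\|\le s/t$.

*Step 3: the resolvent.* We follow the Gaussian method of [22]. Put

$$
\mathbf Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad
\boldsymbol\zeta=\begin{pmatrix}0&\zeta\\\bar\zeta&0\end{pmatrix},\qquad
\mathcal G=(\mathbf Y-\boldsymbol\zeta-it)^{-1}.
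$$

Let $\mathbf S$ be the linear map $\mathbf S[P]=\mathbb E\,\mathbf YP\mathbf Y$, and write $\mathcal G^\circ=\mathcal G-\mathbb E\mathcal G$. Gaussian integration by parts gives

$$
1+(it+\boldsymbol\zeta+\mathbf S[\mathbb E\mathcal G])\,\mathbb E\mathcal G=-\mathbb E\,\mathbf S[\mathcal G^\circ]\mathcal G^\circ.\tag{S11}
$$

By Lemma 1(a) and the Poincaré inequality,

$$
\mathrm{Var}\,\mathrm{Tr}(P\mathcal G)\lesssim\|P\|^2t^{-4}.\tag{S12}
$$

For unit vectors $e,e'$, we have $e^*\mathbf S[\mathcal G]e'=\mathrm{Tr}(\mathbf S[e'e^*]\mathcal G)$ and $\|\mathbf S[e'e^*]\|\lesssim1/n$. Sum (S12) over a basis of vectors $e'$ and apply Cauchy–Schwarz. This bounds the norm of the right side of (S11) by $O_K(n^{-1/2}t^{-3})$.

Define $\tilde U$ by $it+\mathbf S[\mathbb E\mathcal G]=i\,\mathrm{diag}(\tilde U_1,\tilde U_2)$. Then

$$
\mathbb E\mathcal G=\mathbf M(\tilde U)+O_K(n^{-1/2}t^{-4}).
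$$

Thus $\tilde U$ approximately solves (10) with the conditional second-moment maps in place of $\mathcal T,\mathcal T^*$. By Lemma 1(c), the deterministic solution $U$ solves that same equation with a defect whose mean over $L\in\Omega$ is $O_K(\sqrt\delta/t)$.

Step 2 compares the two approximate solutions. It gives $\|\mathbb E\mathcal G-\mathbf M(U)\|\lesssim t^{-C}\sqrt\delta$ on average over $L\in\Omega$.

The lower left block of $\mathcal G$ is the regularized inverse in (S10). Combining the last estimate with (S10) and (S12), and now averaging also over $L$, we obtain

$$
\mathbb E\,1_\Omega\big|\mathrm{Tr}\,X[\zeta(\zeta-Y)^{-1}-Q(s)]\big|\lesssim s(\sqrt t+t^{-C}\sqrt\delta).
$$

The average of $\zeta(\zeta-Y)^{-1}$ over $|\zeta|=s$ is $\Pi_s$. This proves (a). ∎

*Proof of Proposition 2(b).* Put $\varphi(Y)=\log|\det(Y-\zeta)|^2$. We first show that $\mathrm{Var}\,\varphi(Y)\lesssim\log n$, uniformly in $\zeta$.

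Let $(Y_\vartheta)_{0\le\vartheta\le1}$ be the matrix Brownian motion with $Y_1=Y$. The increment $Y-Y_\vartheta$ contains an independent Gaussian matrix with i.i.d. entries of variance $\asymp(1-\vartheta)/n$. Lemma 2(b) gives

$$
\big\|\mathbb E[(Y-\zeta)^{-1}\mid Y_\vartheta]\big\|_2^2\lesssim\frac n{1-\vartheta}.
$$

Up to transposition, this matrix is the gradient of $\mathbb E[\varphi(Y)\mid Y_\vartheta]$. By Itô's formula and the upper bound in Lemma 1(a),

$$
\mathrm{Var}\,\mathbb E[\varphi(Y)\mid Y_\vartheta]\lesssim\log\frac1{1-\vartheta}.
$$

Take $1-\vartheta=n^{-12}$, and put $\mathcal N=\|(Y-\zeta)^{-1}\|+\|(Y_\vartheta-\zeta)^{-1}\|$. Then

$$
|\varphi(Y)-\varphi(Y_\vartheta)|\le2n\log(1+\mathcal N\|Y-Y_\vartheta\|)\le Cn(\mathcal N\|Y-Y_\vartheta\|)^{1/4}.
$$

The norm of a row of an inverse is the reciprocal distance from one column to the span of the others. The independent Gaussian component therefore gives $\mathbb E\mathcal N\lesssim n^{3/2}$. Also, $\mathbb E\|Y-Y_\vartheta\|\lesssim\sqrt{n(1-\vartheta)}$. By Cauchy–Schwarz,

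$$
\mathbb E|\varphi(Y)-\varphi(Y_\vartheta)|^2\lesssim n^3(1-\vartheta)^{1/4}=1.
$$

This bounds the remaining conditional variance and proves the claim.

The function $f_0(y)=y\log\min(|y|/s_0,1)$ has compact support, and $\Delta f_0$ is a measure of total variation $O(s_0)$. Girko's formula gives

$$
F_0=T\log s_0+\frac1{4\pi}\int\log|\det(Y-\zeta)|^2\,\Delta f_0(d\zeta).
$$

Minkowski's inequality now yields $\mathrm{Var}\,F_0\lesssim\log n$. The mean of $F_0$ vanishes because $Y$ and $-Y$ have the same law.

Finally, $F=1_\Omega F_0$ outside an event of probability $Ce^{-n}$, and $|F|\le n(1+\|Y\|^2)$. By Lemma 1(d), the difference is $O_K(1/n)$ in $L^2$. Hence $\mathbb E|F|^2\lesssim\log n$. ∎
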